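# Anticipating Arbitrary Oblivious Opponents: Finite-State Belief Tracking Without Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information state machine is a finite automaton that reads the moves of an oblivious opponent and approximates the Bayesian belief about the opponent's hidden policy. The known general constructions that stay accurate for all time need the belief to forget its past. We remove this requirement by allowing a failure probability $\varepsilon$ at each time. Suppose the player's actions change the probabilities of the visible transitions, but not which transitions are possible. Then, against every opponent with $n$ policies and every switching matrix, a deterministic machine with $(n-1)\log(1/\lambda)+O(\log\log(1/\lambda\varepsilon))$ bits tracks the belief within $\lambda$, at all times and under all strategies. The theorem covers every finite hidden Markov model and every finite POMDP played with a positive exploration rate, and its leading term is optimal. The machine yields policies whose normalized loss is small uniformly in the discount factor. For strongly connected arenas that the opponent does not steer, our condition is also necessary. Finally, for $\varepsilon=0$ the existence of a machine is undecidable.

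## 1 Introduction

In an *anticipation game* [13], a player $\mathcal P_1$ faces an *oblivious* opponent $\mathcal P_2$ in a concurrent stochastic arena. The opponent follows one of $n$ known policies and switches between them according to a Markov chain with matrix $T$. Player $\mathcal P_1$ sees the opponent's moves but not its policy, and so maintains a belief about the policy. Kalat, Sankaranarayanan and Trivedi [13] proposed replacing this belief by the state of a finite automaton, an *information state machine* (ISM). They call the machine $\lambda$-*consistent* if its output is within $\lambda$ of the belief after every possible history.

Their termination condition asks all entries of $T$ to exceed a threshold that is at least $1/(2n)$. Such an opponent redraws its policy uniformly on most steps. They ask for a tighter condition, and whether the approach extends to general POMDPs. Two opponents in rock-paper-scissors show the obstacles.

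*Example 1 (Fixed habit).* One policy plays rock with probability $2/3$ and paper with probability $1/3$. The other swaps these probabilities. The opponent never switches. The belief encodes the number of rocks minus the number of papers, which no finite machine can follow on all histories.

*Example 2 (Hidden side).* Policies are pairs $(x,a)$, where $x$ is a bit and $a$ is the move played. The next move is drawn uniformly, and $x$ flips exactly when $a$ is rock. If $x=0$ initially has probability $0.9$, it later has probability $0.9$ or $0.1$, according to the parity of the number of rocks. Although $T^2$ is positive, the belief never forgets, and no window of recent moves approximates it. This is a version of Kaijser's counterexample [7,12].

The first example forces us to tolerate errors on unlikely histories. The second shows that some information must be kept forever. Simply rounding the belief at each step gives no guarantee, since a belief that does not forget need not forget rounding errors either. We show that the permanent information always consists of the state of a fixed finite automaton and a few real numbers that converge exponentially fast. A machine can estimate these numbers once and then stop updating them.

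**Contributions.** We call an arena *slippery* if the actions of $\mathcal P_1$ do not affect which transitions are possible.

1. *Machines for all opponents.* In a slippery arena, every opponent is tracked by an ISM with $\lambda^{-(n-1)}\,\mathrm{polylog}(1/\lambda\varepsilon)$ states (Theorem 1). The proof applies to general partially observed systems and assumes nothing about the hidden dynamics.
2. *Policy synthesis.* The construction gives policies with normalized loss $\lambda$ whose memory does not depend on the discount factor (Theorem 2).
3. *Necessity.* Among strongly connected arenas that $\mathcal P_2$ does not steer, the slippery ones are exactly those in which every opponent can be tracked (Theorem 3).
4. *Undecidability.* Existence of a consistent ISM in the original sense is undecidable, even when $T^2$ is positive. No synthesis procedure for it is both sound and complete (Theorem 4).

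**Related Work.** ISMs are finite approximate information states in the sense of [20]. Chatterjee, Lurie and Saona [4] study tracking on all histories under the name *monitorability*. They show that it can fail for a hidden Markov model (HMM), and that it holds when a bounded suffix of the history approximately determines the belief. Feng and Meng [9] track positive HMMs by rounding log-odds. Time-uniform approximation of filters [15], finite-window control [14] and long-run planning [5,8] have been obtained under mixing, stability, contraction or Doeblin assumptions. These assumptions can fail, and Chigansky and van Handel [7] characterize when the filter of an irreducible finite HMM is stable. Sharan et al. [19] predict *observations* from short windows without any mixing, but Example 2 rules this out for beliefs. Zhang et al. [21] treat hidden states that are permuted by visible transitions. We know of no earlier time-uniform finite-state approximation of the belief that applies to all finite HMMs.

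Our proofs use Birkhoff's contraction theorem [2] together with Kaijser's subrectangular products [12]. Lemma 1 is a minimal-rank argument in the spirit of the class degree of factor codes [1]. Lemma 3 adapts the link between equivalence and distinguishability of HMMs found by Chen and Kiefer [6]. Lemma 6 follows the pattern of weak Harris theorems [10]. The negative results build on the finite-memory testing bound of Hellman and Cover [11] and on a construction of Blondel and Tsitsiklis [3].

## 2 Problem Definition

Vectors are rows unless stated otherwise, $\|\cdot\|$ is the $\ell_1$ norm, and logarithms are to base 2. A *belief* is a probability vector on $[n]=\{1,\dots,n\}$.

**Definition 1 (System).** A system has hidden states $[n]$ with an initial belief $b_0$, a finite set $S$ of visible states with an initial state $s_0$, a finite set $A$ of actions, and a finite set $\Sigma$ of observations. Each observation $o$ has a source and a target in $S$, a nonnegative $n\times n$ matrix $M_o$, and weights $p_a(o)\ge0$ for $a\in A$. For all $s$ and $a$, the sum of $p_a(o)M_o$ over the observations with source $s$ is a stochastic matrix.

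Suppose action $a$ is played in visible state $s$ and hidden state $i$. With probability $p_a(o)M_o(i,j)$, the observation $o$ with source $s$ is emitted, the visible state becomes its target, and the hidden state becomes $j$.

**Definition 2 (Slippery).** A system is slippery if there is $\eta>0$ with $p_a(o)\ge\eta$ for all $a$ and $o$.

*Example 3.* (a) Take an anticipation game with arena transitions $P(s'\mid s,a,a_2)$, policies $\pi_1,\dots,\pi_n$ and switching matrix $T$. Its observations are the triples $o=(s,a_2,s')$ with $P(s'\mid s,a,a_2)>0$ for some $a$, and
$$M_o(i,j)=\pi_i(s,a_2)\,T_{ij},\qquad p_a(o)=P(s'\mid s,a,a_2).$$
Slipperiness is thus a property of the arena alone. It holds for rock-paper-scissors and for the tool prediction tasks of [13]. Any arena becomes slippery if the action of $\mathcal P_1$ is replaced by a uniform one with some positive probability.

(b) Every finite HMM is a slippery system with one visible state and one action.

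(c) Take any finite POMDP, and replace the intended action by a uniform one with a fixed positive probability. Let an observation consist of the executed action and the signal. This system is slippery.

A *word* is a sequence of observations with matching sources and targets. We write $|w|$ for its length and $M_w$ for the product of its matrices. The belief after $w$ is
$$\tau(b,w)=bM_w/\|bM_w\|,$$
which we define as an arbitrary belief if $bM_w=0$. The belief at time $t$ is denoted $b_t$.

Strategies may be randomized and history dependent. Under a strategy $\sigma$ and an initial belief $b$, the probability that the observations begin with $w$ is
$$\sigma(w)\,\|bM_w\|. \tag{1}$$
The factor $\sigma(w)$ collects the action probabilities and the weights $p_a(o)$. It does not depend on $b$. In a slippery system, $\sigma(w)\ge\eta^{|w|}$.

For nonnegative vectors $x\neq0$ and $y$, the triangle inequality gives
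$$\|x\|\cdot\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|, \tag{2}$$
where $y/\|y\|$ may be any belief if $y=0$. Fix a strategy, let $w$ be the first $t$ observations, and let $Z\in[0,2]$ be a function of the play. Linearity in the initial belief and (2) give
$$|\mathbb E_bZ-\mathbb E_{b'}Z|\le\|b-b'\|,\qquad \mathbb E_b\|\tau(b,w)-\tau(b',w)\|\le2\|b-b'\|. \tag{3}$$

Throughout, $K<\infty$ and $\rho\in(0,1)$ denote constants that depend only on the system. They may change from line to line.

## 3 Information State Machines and Consistency in Probability

An ISM is a deterministic finite automaton over $\Sigma$ with a belief attached to each state. Let $\hat b_t$ be the belief attached to its state at time $t$.

**Definition 3 (Consistency).** An ISM is $(\lambda,\varepsilon)$-consistent if, for every strategy and every $t\ge0$,
$$\mathbb P\big(\|\hat b_t-b_t\|>\lambda\big)\le\varepsilon .$$

The case $\varepsilon=0$ is the $\lambda$-consistency of [13].

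**Theorem 1.** *For every slippery system and all $\lambda,\varepsilon\in(0,1/2]$, there is a $(\lambda,\varepsilon)$-consistent ISM with at most*
$$K\,\lambda^{-(n-1)}\Big(\log\frac1{\lambda\varepsilon}\Big)^{2n-1}$$
*states.*

The proof occupies Sections 4 and 5 and has three steps.

- (a) We add a finite automaton to the visible state. After this, the belief forgets its past *within* each recurrent class.
- (b) We show that the belief quickly approaches a set on which the masses of the classes are exactly conserved.
- (c) The machine estimates these masses, freezes them, and then runs a separate rounded filter in each class.

## 4 Structure of the Belief Dynamics

In Sections 4–6 the system is slippery. Form a graph on $S\times[n]$ with an edge labeled $o$ from $(s,i)$ to $(s',j)$ whenever $o$ leads from $s$ to $s'$ and $M_o(i,j)>0$. A *class* is a bottom strongly connected component of this graph. For a class $C$, let $C_s=\{i:(s,i)\in C\}$.

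### 4.1 Forgetting within a class

**Definition 4 (Synchronizing word).** A word $w$ starting at $s$ synchronizes $C$ if the rows of $M_w$ indexed by $C_s$ are not all zero, and the nonzero ones have the same support.

A *refinement* of a system adds to the visible state a deterministic finite automaton that reads the observations. Each observation is tagged with the current state of this automaton and keeps its matrix and weights. Refinement changes neither the beliefs nor $n$. An ISM for the refinement gives one for the original system at the cost of a constant factor in size.

**Lemma 1.** *There is a refinement in which every class has a synchronizing word.*

*Proof.* Let $X$ be a class of the original system. For $w\in\Sigma^*$, let $G_w\subseteq X\times X$ relate the endpoints of the paths labeled $w$. Build an automaton whose states are the nonempty relations of this form. It starts at the identity. On reading $o$, it moves from $q$ to the composition $qG_o$ if that is nonempty. Otherwise it *resets* to the identity. Refine the system by the product of these automata over all $X$.

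Let $C$ be a class of the refinement. Its projection to $S\times[n]$ is closed and strongly connected, so it is a class $X$. We consider only the automaton for this $X$.

No edge of $C$ causes a reset. Indeed, just after a reset the current vertex of $X$ lies in the range of the stored relation. This property persists along every edge and prevents all further resets. But every edge of $C$ can be traversed again.

For a relation $G$, write $YG$ for the image of a set $Y$, and let $\mathrm{Im}(G)=\{YG:Y\subseteq X\}$. Then
$$\mathrm{Im}(GG')\subseteq\mathrm{Im}(G'),\qquad|\mathrm{Im}(GG')|\le|\mathrm{Im}(G)|.$$
Choose $v$ with $G_v\ne\emptyset$ and $|\mathrm{Im}(G_v)|$ minimal. Fix a vertex of $C$, with refined visible state $u$ and stored relation $q$. From it, walk to the start of a path of $X$ labeled $v$, follow that path, and return within $C$. Let $w$ label this closed walk, which we may take to be nonempty.

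No reset occurs, so $qG_w=q$, and therefore $\mathrm{Im}(q)\subseteq\mathrm{Im}(G_w)$. Also
$$|\mathrm{Im}(G_w)|\le|\mathrm{Im}(G_v)|\le|\mathrm{Im}(q)|.$$
Hence $\mathrm{Im}(G_w)=\mathrm{Im}(q)$.

Let $J\subseteq C_u$ be the support of a nonzero row of $M_w$ indexed by $C_u$. Viewed as a subset of $X$, it belongs to $\mathrm{Im}(G_w)$, so $J=Yq$ for some $Y$. Given $j\in J$ and $j'\in C_u$, take a path in $C$ from $(u,j)$ to $(u,j')$, with label $w'$. Then $qG_{w'}=q$, so $JG_{w'}=J$, and thus $j'\in J$. Every such row therefore has support $C_u$. ∎

From now on we work in this refinement. Fix a nonempty synchronizing word $w_C$ for each class. Let $k_C(w)$ be the largest number of disjoint occurrences of $w_C$ in $w$.

For nonzero nonnegative vectors with the same support, the *Hilbert distance* is
$$d(x,y)=\log\max_{i,j}\frac{x_iy_j}{x_jy_i},$$
with $i,j$ ranging over the support. It is infinite if the supports differ. It ignores scaling, satisfies the triangle inequality, and is not increased by a nonnegative matrix with nonzero images. Beliefs satisfy $x\le2^{d(x,y)}y$, and hence $\|x-y\|\le2d(x,y)$. Birkhoff's theorem [2] says that a strictly positive rectangular matrix has an image of finite Hilbert diameter and contracts $d$ by a factor less than one.

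**Lemma 2.** *There is $\theta\in(0,1)$ such that the following hold for all beliefs $\beta,\beta'$ supported on $C_s$.*

*(a) If $\beta M_w$ and $\beta'M_w$ are nonzero, then $\|\tau(\beta,w)-\tau(\beta',w)\|\le K\theta^{k_C(w)}$.*

*(b) Under every strategy, the first $t$ observations $w$ satisfy $\mathbb E_\beta\,\theta^{k_C(w)}\le K\rho^t$.*

*Proof.* (a) The nonzero entries of $M_{w_C}$ in the rows of $C$ form a strictly positive block. After the first occurrence of $w_C$, the two vectors have the same support and bounded Hilbert distance. Each later occurrence contracts this distance by a factor $\theta$, and the remaining letters do not increase it.

(b) For some fixed $\ell$, every vertex of $C$ starts a path of length $\ell$ whose label contains $w_C$. By slipperiness, this path has conditional probability at least some $p>0$, whatever the past and the strategy. The expectation is therefore at most $(1-p(1-\theta))^{\lfloor t/\ell\rfloor}$. ∎

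### 4.2 Conservation between classes

For nonnegative vectors, write $x\equiv_sy$ if $\|xM_w\|=\|yM_w\|$ for all words $w$ from $s$, including the empty word. This relation is preserved by sums, limits and multiplication by $M_o$.

Fix an action $a_0$. Always playing it gives a Markov chain on $S\times[n]$ whose recurrent classes are our classes. Let $\mu^C$ be the stationary distribution of $C$. Its slice $\mu^C_s=\mu^C(s,\cdot)$ has support $C_s$.

**Definition 5 (Twins).** Classes $C$ and $D$ are twins if $\mu^C_s\equiv_s\mu^D_s$ for every $s$.

This is an equivalence relation. The two classes of Example 1 are not twins. Refining Example 2 by the parity of the number of rocks gives two classes that are twins.

**Lemma 3.** *Let $\beta$ and $\beta'$ be beliefs supported on $C_s$ and $D_s$, respectively.*

*(a) If $\beta\equiv_s\beta'$, then $C$ and $D$ are twins.*

*(b) If $C$ and $D$ are not twins, then for every strategy*
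$$\sum_{|w|=t}\sigma(w)\sqrt{\|\beta M_w\|\,\|\beta'M_w\|}\le K\rho^t.$$

*Proof.* (a) Run the chain of $a_0$ from $(s,\beta)$ and from $(s,\beta')$. At every time, the slices of the two distributions at each $s'$ are related by $\equiv_{s'}$. The same holds for their Cesàro limits, which are $\mu^C$ and $\mu^D$.

(b) For each $s$, consider the span of the column vectors $M_w\mathbf 1$, with $w$ from $s$ and $|w|\le k$. These spaces increase with $k$. Once none of them grows, none grows again, so they stabilize by $k=\ell:=n|S|$. Since $M_w\mathbf 1=\sum_op_{a_0}(o)M_{wo}\mathbf 1$, the words of length exactly $\ell$ determine $\equiv_s$. By (a), the function
$$\sum_{|w|=\ell}\Big(\sqrt{\|\beta M_w\|}-\sqrt{\|\beta'M_w\|}\Big)^2$$
is positive on the compact set of pairs $(\beta,\beta')$. It is thus at least some $\kappa>0$.

The probabilities (1) sum to one for both beliefs, and $\sigma(w)\ge\eta^\ell$. So the sum in (b) is at most $1-\eta^\ell\kappa/2$ when $t=\ell$. Apply this bound to the updated beliefs and the continuation strategy after each block of $\ell$ steps. A last incomplete block contributes a factor at most one, by Cauchy–Schwarz. ∎

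**Definition 6 (Balanced belief).** A belief $b$ is balanced at $s$ if $b=\sum_Cc_C\beta^C$, where $c$ is a distribution on classes and the *parts* $\beta^C$, for $c_C>0$, are beliefs on $C_s$ that are pairwise related by $\equiv_s$. Let $\Lambda_s(c)$ be the polytope of balanced beliefs with masses $c$.

All parts of a balanced belief give the same law to the observations. Thus $\|\beta^CM_w\|=\|bM_w\|$, and when this number is positive,
$$\tau(b,w)=\sum_Cc_C\,\tau(\beta^C,w). \tag{4}$$
A balanced belief therefore stays balanced and keeps its masses.

The *spread* $\mathrm{sp}(x)$ of a nonzero nonnegative vector is the logarithm of the ratio of its largest entry to its smallest positive entry. Note that $\mathrm{sp}(x)\le\mathrm{sp}(y)+d(x,y)$. Fix an integer $g\ge1$ that bounds the spreads of $b_0$ and of all nonzero $\mu^C_s$, and such that $\mathrm{sp}(xM_o)\le\mathrm{sp}(x)+g$ whenever $xM_o\neq0$.

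Let $\mathcal B_t(s)$ be the compact set of balanced beliefs at $s$ whose parts have spread at most $g(t+1)$. Let $\xi_t$ be the $\ell_1$ distance from $b_t$ to $\mathcal B_t(s_t)$, with $\xi_t=2$ if this set is empty.

**Lemma 4.** *Under every strategy, $\mathbb E\,\xi_t\le K\rho^t$.*

*Proof.* Condition on the history up to time $m=\lfloor t/2\rfloor$, and let $s=s_m$. Write $b_m=z+\sum_Cc_C\beta^C$, where $z$ is the mass outside all classes and $\beta^C$ is a belief on $C_s$. From every vertex, a class is reached within $n|S|$ steps with probability bounded below. Hence $\mathbb E\|z\|\le K\rho^m$.

Let $w$ be the next $t-m$ observations. Put $x_C=c_C\|\beta^CM_w\|$, and let $D$ maximize $x_D$. If $x_D>0$, define
$$y=\sum_{C\text{ twin of }D,\ x_C>0}x_C\,\tau(\mu^C_s,w).$$
Each $\mu^C_sM_w$ in this sum is nonzero, because $\mu^C_s$ has full support on $C_s$. By the definition of twins, $y/\|y\|\in\mathcal B_t(s_t)$. Using (2), Lemma 2(a) and $x_C\le\sqrt{x_Cx_D}$, we get
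$$\tfrac12\|b_mM_w\|\,\xi_t\le\|zM_w\|+K\sum_Cx_C\,\theta^{k_C(w)}+\sum_{C,C'\text{ not twins}}\sqrt{x_Cx_{C'}}.$$
This inequality also holds when $x_D=0$, since $\xi_t\le2$.

Multiply by $\sigma(w)$ for the continuation strategy and sum over $w$. By (1) and Lemmas 2(b) and 3(b), the conditional expectation of $\xi_t$ is at most $2\|z\|+K\rho^{t-m}$. Now take expectations. ∎

## 5 Information State Machine Synthesis Algorithm

The construction has two parameters: an integer $N\ge1$ and a precision $\alpha\in(0,1/4]$. Put $\delta=\alpha/N$ and $R=3gN$.

We round a nonzero nonnegative vector $x$ to a belief $\mathrm{rd}(x)$ as follows.

- If $\mathrm{sp}(x)\le R$, scale $x$ to have maximum one, round each positive entry up to an integer power of $2^{-\delta}$, and normalize.
- Otherwise an *overflow* occurs, and $\mathrm{rd}(x)$ is uniform on the support of $x$.

Rounding preserves the support and never increases the spread. Without overflow, $d(x,\mathrm{rd}(x))\le\delta$. On vectors supported in a given set of size $k$, the map takes at most $K(R/\delta)^{k-1}$ values.

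**Lemma 5.** *Let $\beta$ be a belief on $C_s$ with $\mathrm{sp}(\beta)\le2gN$, and let $\beta_t$ be its exact update after $t$ observations. Put $\hat\beta_0=\mathrm{rd}(\beta)$ and $\hat\beta_t=\mathrm{rd}(\hat\beta_{t-1}M_{o_t})$. For every strategy and every $t$,*
$$\mathbb E_\beta\big(\|\hat\beta_t-\beta_t\|-4\alpha\big)^+\le K\rho^N.$$

*Proof.* The vectors $\hat\beta_t$ and $\beta_t$ have the same support, so the recursion is almost surely defined. For $t\le N$, all spreads are at most $3gN$, and no overflow occurs. Then $d(\hat\beta_t,\beta_t)\le(N+1)\delta\le2\alpha$, which proves the claim.

Let $t>N$, and let $w$ be the last $N$ observations. We show that there is no overflow at time $t$ if $w$ contains $w_C$.

- If an overflow occurred at one of the times $t-N+1,\dots,t-1$, the spread was then zero. It is now at most $gN$.
- Otherwise, the vector to be rounded is within Hilbert distance $\alpha$ of $\hat\beta_{t-N}M_w$. The nonzero rows of $M_{w_C}$ in $C$ have a common support and spread at most $g|w_C|$. The same bound holds for their nonnegative combinations. Hence $\mathrm{sp}(\hat\beta_{t-N}M_w)\le gN$, and the vector to be rounded has spread at most $gN+\alpha\le R$.

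By Lemma 2(b), an overflow at any given time therefore has probability at most $K\rho^N$. So, except with probability $KN\rho^N$, none of the last $N$ roundings overflows. In that case $d(\hat\beta_t,\tau(\hat\beta_{t-N},w))\le\alpha$, and Lemma 2(a) gives
$$\|\hat\beta_t-\beta_t\|\le2\alpha+K\theta^{k_C(w)}.$$
Apply Lemma 2(b) once more, and absorb the factor $N$ by enlarging $\rho$ and $K$. ∎

**Algorithm 1: the machine $\mathcal M(N,\alpha)$.** The machine always stores the visible state.

1. *Track.* Put $x_0=\mathrm{rd}(b_0)$ and $x_t=\mathrm{rd}(x_{t-1}M_{o_t})$ for $t\le N$. While $t<N$, store $(t,x_t)$ and output $x_t$.
2. *Freeze.* At time $N$, choose a belief $b'$ with $d(b',x_N)\le2\alpha$ and a belief $b^*\in\mathcal B_N(s_N)$ so as to minimize $\|b'-b^*\|$. Write $b^*=\sum_{C\in\mathcal C}c_C\beta^C$ with all $c_C>0$. Let $\hat c$ be a nearest point to $c$ in a fixed $\alpha$-net of the distributions on $\mathcal C$. Keep only $\mathcal C$, $\hat c$ and the vectors $\hat\beta^C=\mathrm{rd}(\beta^C)$.
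3. *Run.* From time $N$ on, output $\sum_C\hat c_C\hat\beta^C$. On reading $o$, replace each $\hat\beta^C$ by $\mathrm{rd}(\hat\beta^CM_o)$. Never change $\hat c$.

If $\mathcal B_N(s_N)$ is empty, or a vector to be rounded is zero, the machine enters a sink with an arbitrary output.

*Proof of Theorem 1.* We first count states. Phase 1 uses at most $KN(R/\delta)^{n-1}$. In phase 3 with $|\mathcal C|=r$, the net can be chosen with at most $K\alpha^{-(r-1)}$ points. The sets $C_s$ are disjoint, so the vectors $\hat\beta^C$ jointly take at most $K(R/\delta)^{n-r}$ values. Since $R/\delta=3gN^2/\alpha$, the total is at most
$$KN^{2n-1}\alpha^{-(n-1)}. \tag{5}$$

We next prove that, for every strategy and every $t$,
$$\mathbb E\big(\|\hat b_t-b_t\|-13\alpha\big)^+\le K\rho^N. \tag{6}$$
Phase 1 has no overflow, so $d(x_t,b_t)\le2\alpha$ for $t\le N$. This settles $t<N$.

Let $t\ge N$. Condition on the history up to time $N$, and let $w$ be the next $t-N$ observations. We bound the conditional expectation in (6) by $6\xi_N+K\rho^N$. This is trivial if $\mathcal B_N(s_N)$ is empty. Otherwise $b_N$ was a candidate for $b'$ in step 2, so
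$$\|b'-b^*\|\le\xi_N,\qquad d(b_N,b')\le4\alpha\le1.$$
The second bound gives $b_N\le2b'$. It also gives $\|b_t-\tau(b',w)\|\le8\alpha$ on every possible continuation. It therefore suffices to bound the expectation of
$$Z=\big(\|\hat b_t-\tau(b',w)\|-5\alpha\big)^+.$$
From $b_N\le2b'$ and the two inequalities in (3),
$$\mathbb E_{b_N}Z\le2\,\mathbb E_{b'}Z\le6\xi_N+2\,\mathbb E_{b^*}\big(\|\hat b_t-\tau(b^*,w)\|-5\alpha\big)^+.$$
By (4), almost surely under $b^*$,
$$\|\hat b_t-\tau(b^*,w)\|\le\alpha+\sum_Cc_C\,\|\hat\beta^C-\tau(\beta^C,w)\|.$$
The observations have the same law under $b^*$ as under each $\beta^C$, and $\mathrm{sp}(\beta^C)\le g(N+1)\le2gN$. Lemma 5 thus bounds the last expectation by $K\rho^N$. Averaging over the first $N$ steps and using Lemma 4 proves (6).

Take $\alpha=\lambda/26$. By Markov's inequality, the error exceeds $\lambda$ with probability at most $2K\rho^N/\lambda$. This is at most $\varepsilon$ for some $N=O(\log(1/\lambda\varepsilon))$, and (5) gives the stated size. ∎

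## 6 Policy Synthesis

Let the reward $r(s,i,a)$ lie in $[0,1]$. After rescaling, this includes the expected rewards of an anticipation game. For a discount factor $\gamma$, let $V(s,b)$ and $Q(s,b,a)$ be the optimal value and action value. The *normalized loss* of a strategy is $1-\gamma$ times its shortfall from $V(s_0,b_0)$.

**Theorem 2.** *For every slippery system and every $\lambda\in(0,1/2]$, there is an ISM with at most $K\lambda^{-(n-1)}(\log(1/\lambda))^{3n-2}$ states that has the following property. For every reward and every $\gamma\in(0,1)$, some map from its states to actions has normalized loss at most $\lambda$.*

The payoff of a fixed strategy is linear in the belief, so $V$ and $Q$ are $1/(1-\gamma)$-Lipschitz. This constant is too large to pay at every step. The next lemma removes the dependence on $\gamma$ when the masses are fixed.

**Lemma 6.** *For $b,b'\in\Lambda_s(c)$,*
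$$|Q(s,b,a)-Q(s,b',a)|\le K\|b-b'\|,$$
*with $K$ independent of $c$, $\gamma$ and the reward.*

*Proof.* Let $\Lambda$ be the compact set of pairs $(s,b)$ with $b\in\Lambda_s(c)$. By (4), it is closed under updates. Let $\Omega=\max_\Lambda V-\min_\Lambda V$, and let $\Gamma$ be the least common Lipschitz constant of $V$ on the sets $\Lambda_s(c)$. Both are finite.

*Step 1: contraction in mean.* We claim that, for every strategy,
$$\sum_{|w|=k}\sigma(w)\min(\|bM_w\|,\|b'M_w\|)\,\|\tau(b,w)-\tau(b',w)\|\le K\rho^k\|b-b'\|. \tag{7}$$
By (4), it suffices to treat beliefs in a single class $C$. Write $b=\phi+x$ and $b'=\phi+x'$, where $\phi$ is the entrywise minimum. Then $\tau(b,w)$ is a mixture of $\tau(\phi,w)$ and $\tau(x,w)$, with weight $\|xM_w\|/\|bM_w\|$ on the latter. The same holds for $b'$ and $x'$. By Lemma 2(a), the summand in (7) is at most
$$K\sigma(w)\big(\|xM_w\|+\|x'M_w\|\big)\theta^{k_C(w)}.$$
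Lemma 2(b) and $\|x\|+\|x'\|=\|b-b'\|$ give (7).

*Step 2: bounding $\Gamma$ by $\Omega$.* Let $J_\sigma(b)$ be the payoff of following $\sigma$ for $k$ steps and then playing optimally. Split the laws of the first $k$ observations under $b$ and $b'$ into their common part and their remainders. Each remainder has mass at most $\|b-b'\|$. Applying (7) to the common part gives
$$|J_\sigma(b)-J_\sigma(b')|\le(k+\Omega+K\rho^k\Gamma)\,\|b-b'\|. \tag{8}$$
Maximize over $\sigma$, and fix $k$ with $K\rho^k\le1/2$. We obtain $\Gamma\le K(1+\Omega)$.

*Step 3: bounding $\Omega$.* The classes in the support of $c$ are twins, by Lemma 3(a). Fix one of them, $C$. For each twin $D$, the word $w_D$ labels a path in $C$. So for every $j\geq1$, some path in $C$ has a label $v$ with $k_D(v)\ge j$ for all twins $D$.

Given any point of $\Lambda$, take a hidden state of weight at least $1/n$ in its part $\beta^C$. From that state, walk to the start of the chosen path and follow it. The resulting word has length at most $\ell_j$ and probability at least $p_j>0$ under every strategy. Both bounds depend only on $j$ and the system. By Lemma 2(a), all points of $\Lambda$ reached in this way share their visible state and lie within $K\theta^j$ of each other.

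Under optimal play, the process $z_k=(s_k,b_k)$ satisfies $|V(z_0)-\mathbb EV(z_k)|\le k$, because $0\le(1-\gamma^k)V\le k$. Starting from a maximizer of $V$ on $\Lambda$, the point reached above thus has value at least $\max_\Lambda V-\ell_j/p_j$. Starting from a minimizer, it has value at most $\min_\Lambda V+\ell_j/p_j$. Hence
$$\Omega\le2\ell_j/p_j+K\theta^j\Gamma\le2\ell_j/p_j+K\theta^j(1+\Omega).$$
Fix $j$ with $K\theta^j\le1/2$. Then $\Omega$ and $\Gamma$ are bounded by constants, and (8) with $k=1$ proves the lemma. ∎

*Proof of Theorem 2.* Use $\mathcal M(N,\alpha)$. In phase 1, play an action that is optimal at $(s_t,x_t)$. In phase 3, play an action that is optimal at a nearest point of $\Lambda_{s_t}(\hat c)$ to $\hat b_t$. Play arbitrarily where this is undefined.

The shortfall of a strategy equals
$$\mathbb E\sum_t\gamma^t\big(V(s_t,b_t)-Q(s_t,b_t,a_t)\big). \tag{9}$$
Since $(1-\gamma)Q$ is 1-Lipschitz and $\|x_t-b_t\|\le4\alpha$, the first $N$ terms contribute at most $8N\alpha$ to the normalized loss.

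If $\mathcal B_N(s_N)$ is empty, the remaining normalized loss is at most $1\le\xi_N$. Otherwise, put $\bar b=\sum_C\hat c_C\beta^C$, so that $\|b_N-\bar b\|\le9\alpha+\xi_N$. Replacing $b_N$ by $\bar b$ changes the normalized loss of the continuation by at most $2(9\alpha+\xi_N)$.

Starting from $\bar b$, the exact belief stays in the sets $\Lambda_s(\hat c)$. By Lemma 5, its expected distance from $\hat b_t$ is at most $4\alpha+K\rho^N$. Its distance from the point used by the policy is at most twice its distance from $\hat b_t$. By Lemma 6, each difference in (9) then has expectation at most $K(\alpha+\rho^N)$.

With Lemma 4, the normalized loss is at most $K(N\alpha+\rho^N)$. Choose $N=O(\log(1/\lambda))$ and $\alpha=\Theta(\lambda/N)$ to make this at most $\lambda$, and apply (5). ∎

## 7 Necessity and Undecidability

### 7.1 The number of states

The exponent $n-1$ in Theorem 1 is optimal, already for HMMs. For $n\ge2$ and $e\in\{0,1\}^{n-1}$, let $\nu_e$ be the belief whose first $n-1$ coordinates are $e/(n-1)$. Put $M_e=2^{-n}(I+\mathbf 1\nu_e)$. The observations $e$ are independent and uniform, and $\tau(b,e)=(b+\nu_e)/2$. The first $n-1$ coordinates of $b_t$ therefore converge in law to the uniform distribution on a cube of side $1/(n-1)$. Covering half of this distribution by balls of radius $\lambda$ takes at least $\frac12(2(n-1)\lambda)^{-(n-1)}$ states.

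Some dependence on $\varepsilon$ is also necessary. In Example 1, a machine with $m$ states confuses $\text{rock}^i$ and $\text{rock}^j$ for some $i<j\le m$. Appending $\text{paper}^i$ gives two words whose beliefs are at least $1/3$ apart. Each word has probability at least $3^{-2m}$. So $(\lambda,\varepsilon)$-consistency with $\lambda<1/6$ requires $m=\Omega(\log(1/\varepsilon))$.

### 7.2 The condition on the arena

**Theorem 3.** *Consider an arena in which $\mathcal P_2$ has at least two actions, the transitions $P(s'\mid s,a)$ do not depend on the action of $\mathcal P_2$, and every state is reachable from every other. If the arena is not slippery, there is an opponent with 16 policies and a uniform initial belief for which no ISM is $(\lambda,\varepsilon)$-consistent with $\lambda<1$ and $\varepsilon<1/2$.*

Together with Theorem 1, this characterizes the arenas of this kind in which all opponents can be tracked. The idea is that $\mathcal P_1$ can make evidence arrive in arbitrarily weak pieces. Bayes' rule accumulates these pieces, but a fixed machine cannot.

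*Proof.* There are states $u,v$, possibly equal, and actions $a^-,a^+$ with
$$P(v\mid u,a^-)=0<P(v\mid u,a^+).$$
A *crossing* occurs at time $t$ if $s_{t-1}=u$ and $s_t=v$. Call two of the opponent's actions $0$ and $1$.

*The opponent.* Its policy at time $t$ is given by four bits $(h,y_t,z_{t-1},z_t)$. The bit $h$ never changes. At each step, $y_t$ flips with probability $1/2$ if $h=0$ and with probability $1/4$ if $h=1$. The bits $z_t$ are independent and uniform. The policy tosses a fair coin and plays:

- $z_t$, on heads in state $u$;
- $z_{t-1}\oplus y_t$, on tails in state $v$;
- a fresh uniform bit otherwise.

Our strategy will ignore the opponent's moves, so the path in the arena is independent of the opponent's randomness. A bit $z_t$ can be used twice only at a crossing. Thus, given the path, the coins and the sequence $(y_t)$, the moves are independent uniform bits, with one exception. At a crossing at time $t$ where the coins show heads and then tails, the moves at times $t-1$ and $t$ have parity $y_t$.

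*The strategy.* Fix $D\geq1$, and play in rounds of length $L=D+|S|+1$. Play $a^-$ for $D$ steps. Then play uniformly for $|S|$ steps, reverting to $a^-$ once a crossing occurs. End the round with $a^-$. Each round contains at most one crossing, and both of its moves lie in that round. A crossing occurs with conditional probability bounded below.

*The belief learns $h$.* Almost surely, there are infinitely many even $j$ such that rounds $j$ and $j+1$ both contain a crossing. Write the parities at these two crossings as signs, and multiply them. Given the path and $h$, these products are independent. Their means are zero if $h=0$ and at least $2^{-2L}/16$ if $h=1$. By the strong law, the observations determine $h$. The posterior probability of the true value of $h$ therefore tends to one almost surely.

*The machine does not learn $h$.* Take a machine with $m$ states. Given $h=1$, the triple of machine state, arena state and bit $y$ at the start of each round is a Markov chain on $k=2m|S|$ states.

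Modify this chain by redrawing $y$ uniformly after the first $D$ steps of each round. In the original chain, the conditional probabilities of $y$ at that moment are $(1\pm2^{-D})/2$. So the ratios of corresponding transition probabilities lie in $[1-2^{-D},1+2^{-D}]$. In the modified chain, the moves are independent uniform bits, exactly as when $h=0$.

We use the Markov chain tree theorem [16]. For a chain on $k$ states, it expresses each entry of the Cesàro limit matrix as a ratio of sums of products of at most $k$ transition probabilities. Which products occur depends only on which transitions are possible. Consequently, the limiting average laws of the machine state at the starts of rounds, under $h=0$ and under $h=1$, agree up to the factor
$$\Big(\frac{1+2^{-D}}{1-2^{-D}}\Big)^{k}.$$
This factor tends to one as $D\to\infty$.

Guess the value of $h$ that the machine's belief favors, breaking ties in a fixed way. For large $D$, the guess is wrong with limiting average probability greater than $\varepsilon$. When it is wrong, the machine gives the true value probability at most $1/2$, whereas the posterior tends to one. So for some $t$, the error exceeds $\lambda$ with probability greater than $\varepsilon$. ∎

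### 7.3 Consistency on all histories

If $T$ is positive, every possible observation synchronizes, and Lemma 2(a) gives a $\lambda$-consistent window machine for every $\lambda$. The question becomes undecidable as soon as only $T^2$ is required to be positive.

**Theorem 4.** *(a) Consider one-state anticipation games with deterministic policies, a uniform initial belief, and a rational matrix $T$ with $T^2$ positive. No algorithm distinguishes the games that have a $\lambda$-consistent ISM for every $\lambda>0$ from those that have none for any $\lambda<1$. The games that have a $\frac12$-consistent ISM are not recursively enumerable.*

*(b) It is undecidable whether a rational HMM is monitorable in the sense of [4], that is, has a $\lambda$-consistent ISM for every initial belief and every $\lambda>0$.*

*Proof.* Take rational stochastic matrices $P_a$, an initial distribution $\iota$, and a $0/1$ column vector $f$. Call the instance *empty* if $\iota P_wf\le1/2$ for all $w$. Emptiness is undecidable [17,18]. Its complement is recursively enumerable, so emptiness is not.

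*The HMM.* Add letters $\#$ and $\dagger$, and put
$$B_a=P_a,\qquad B_\#=2f\iota,\qquad B_\dagger=\tfrac12I,\qquad
W_o=\begin{pmatrix}1&1&0\\0&1&0\\ \chi\mathbf 1&0&B_o\end{pmatrix}.$$
Here $\chi=0$ for part (a) and $\chi=1$ for part (b). If there are now $l$ letters, let $M_o=W_o/(4l)$. A last letter $\bot$ carries the remaining, positive, probability of each row and leads to the uniform distribution.

Along a word without $\bot$, multiply the initial vector by the matrices $W_o$. Let $u_t$ and $v_t$ be its first two coordinates, and let $z_t$ be the mass of the third block. Then
$$u_{t+1}=u_t+\chi z_t,\qquad v_{t+1}=v_t+u_t.$$

*The game for part (a).* Let $e_i(o)=(M_o\mathbf 1)_i$. The policies are the pairs $(i,o)$ with $e_i(o)>0$, and policy $(i,o)$ always plays $o$. Set
$$T_{(i,o),(j,o')}=M_o(i,j)\,e_j(o')/e_i(o).$$
Every policy can switch to some $(j,\bot)$, and from there to any policy, so $T^2$ is positive. After the first observation, the belief has the form $(x_je_j(o'))_{j,o'}$. The map from $x$ to this belief is an $\ell_1$ isometry, and $x$ evolves as the belief of the HMM. After the first observation, and after each $\bot$, the vector $x$ lies in a fixed finite set and has $x_1>0$.

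*Empty instances.* Every product of the matrices $B_o$ has row sums at most 2. Indeed, each stretch between two letters $\#$ contributes a scalar factor at most one. Hence $z_t\le2z_{t'}$ whenever $t'\le t$.

For $\chi=0$, we have $v_t\ge tu_0$ and $u_t+z_t\le2$, with $u_0$ bounded below.

For $\chi=1$, take any initial belief and let $k=\lfloor t/2\rfloor\ge1$. Then $z_{t'}\le2u_k/k$ for all $t'\ge k$. Consequently,
$$u_t+z_t=u_{t+1}\le7u_k,\qquad v_t\ge ku_k.$$

In both cases, after $t$ letters without $\bot$ the belief is within $O(1/t)$ of the second unit vector, uniformly over words. A $\lambda$-consistent machine stores the word since the start or the last $\bot$, up to length $O(1/\lambda)$. Beyond that length, it outputs this limit until the next $\bot$.

*Nonempty instances.* Let $r=2\iota P_ww'$ with $w'=f$, for a word $w$ such that $r>1$. Consider the words
$$\bot\,\#\,\dagger^j\,(w\#)^k,$$
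all of which have positive probability. At the end of such a word, $z=\kappa2^{-j}r^k$ for a constant $\kappa>0$.

For fixed $k$, the belief mass of the third block tends to zero as $j\to\infty$, since $u$ never decreases. For fixed $j$, the lower limit of this mass as $k\to\infty$ is at least some $\zeta>0$ that does not depend on $j$:

- If $\chi=0$, then $u+v$ grows linearly in $k$, so we can take $\zeta=1$.
- If $\chi=1$, summing geometric series gives $u+v\le K'z+O(k)$, where $K'$ depends only on $w$ and $r$. We can take $\zeta=1/(1+K')$.

In any finite machine, the state reached by $\bot\#\dagger^{j_0}$, for some $j_0$, is reached for infinitely many $j$. Choose $k$ large for $j_0$, and then choose such a $j$ large for $k$. The two resulting words lead to the same machine state, while their beliefs are at distance at least $2\zeta-o(1)$. So no machine is $\lambda$-consistent for $\lambda<\zeta$.

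Both parts follow. ∎

## 8 Conclusion

Finite-state anticipation does not require an opponent that forgets. In a slippery system, what the belief retains from the distant past is captured, up to an exponentially small error, by a fixed automaton and the masses of twin classes. Freezing these masses gives machines with the optimal exponent in $\lambda$, and policies whose normalized loss does not grow as the discount factor approaches one. Neither slipperiness nor the positive failure probability can be dropped in general.

Our constants depend on the system and can be very large, since the refinement in Lemma 1 may be exponential. Their true growth remains open. So does the extension of Theorem 3 to arenas in which the opponent also steers the visible state.
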